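\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\bu}{\boldsymbol{u}}

\title{The Worst-Case Bias of Compatible Policy Gradients\\ with Exactly Trained Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compatible policy gradient of Saglam and Kalogerias replaces the action-gradient of a critic by a two-point difference at scale $\mu$. Given the true $Q$-function and noise-free trajectories, its bias is $O(\mu\sqrt p\,H)$, where $p$ is the action dimension and $H$ the effective horizon. The algorithm built on it, however, explores at every step, adds noise to its bootstrap targets, and replays old states. We determine the worst-case bias of this update, up to universal constants, when the critic is trained exactly. We assume bounded $Q$-functions that are smooth in the action, an actor of bounded curvature, symmetric target noise, and discounted state weights. The lower bounds need $p,H\ge2$, with noise and replay lag small relative to the range of $Q$. With fresh data, the worst-case bias is $\Theta(\mu\sqrt p\,H^{3/2})$ without target noise, $\Theta(\mu pH^{3/2})$ when the target and exploration noises have the same law, and $\Theta(\mu pH^2)$ for the published choice. The Hellinger distance between the two laws governs the transition. On the same class, the first-order update of TD3 has unbounded bias. Finally, no estimator using $N\le e^{pH/14}/8$ exploratory episodes of the current actor improves on the matched rate by more than a factor $O(\sqrt{\log(16N)})$ in the worst case.
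\end{abstract}

\section{Introduction}

Many actor-critic methods for continuous control train a deterministic actor by following the action-gradient of a learned critic \citep{dpg,td3}. The critic is fitted to values, and a good fit to values need not have the right slope. \citet{cpg} address this with the \emph{compatible policy gradient} (CPG), which evaluates the critic at Gaussian perturbations of the action. Their Theorem~1 bounds the error of CPG by
\begin{equation}\label{eq:source}
BH\sqrt p\,\big(\varepsilon/\mu+G\mu\big),\qquad H\coloneqq 1/(1-\gamma).
\end{equation}
Here $\mu$ is the perturbation scale, $p$ the action dimension, $\gamma$ the discount factor, $B$ a bound on the actor's Jacobian, and $G$ the smoothness constant of the $Q$-function in the action. The number $\varepsilon$ is the root-mean-square error of the critic on perturbed actions. The bound suggests that a fully trained critic leaves a bias of at most $BG\mu\sqrt p\,H$.

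Their off-policy algorithm, oCPG, departs from this analysis in three ways. Its states come from trajectories in which \emph{every} action is perturbed. Its critic bootstraps from noisy target actions, as in TD3 \citep{td3}, and so evaluates a different policy. Its replay buffer holds states visited by earlier actors. Inequality \eqref{eq:source} holds for any state distribution, as its authors note. But once the distribution changes, the vector being approximated is no longer the gradient of the return.

In this paper, we determine how much of \eqref{eq:source} survives for the implemented update. We take an exactly trained critic, bounded action-smooth $Q$-functions and an actor of bounded curvature, and we allow arbitrary dynamics. Theorem~\ref{thm:main} gives the worst-case bias up to universal constants, for $p,H\ge2$ and small noise and lag. Exploring at every step costs a factor $\sqrt H$. Target noise with the same law as the exploration noise costs a further $\sqrt p$. Target noise of comparable size but a substantially different law costs another $\sqrt H$. In particular, \emph{halving} the target noise from $\mu$ to $\mu/2$ makes the worst case larger when the horizon is long.

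Two further results put these rates in context. Differentiating the same exact critic, as TD3 does, has unbounded bias, which supports the use of two-point differences (Proposition~\ref{prop:td3}). The first two costs are unavoidable, up to a logarithm, for any estimator that learns from subexponentially many exploratory episodes of the current actor (Theorem~\ref{thm:info}).

\section{Related Work}

The closest results are \eqref{eq:source} and the earlier bound $BG\mu\sqrt p\,H$ of \citet[Theorem~1]{zdpg}, whose estimator uses rollouts in place of a critic. Both rest on Gaussian smoothing \citep{nesterov}. Both perturb a single action and follow the deterministic policy before and after it. Neither accounts for the effect of persistent exploration on the states, and neither gives a lower bound.

Other work compares noisy and deterministic policies. \citet[Theorem~2]{dpg} show that the stochastic policy gradient tends to the deterministic one as the noise vanishes, assuming regular transition densities. \citet{ball} observe that the TD3 critic evaluates a stochastic policy. \citet{nachum} learn smoothed action values, and \citet{softdpg} use the same Gaussian noise in the Bellman backup and the actor update. The idea of matching the noises is therefore already in use. The latter paper bounds the resulting error in \emph{values}, and states the gradient limit without a rate. \citet{montenegro} give tight bounds on the loss in \emph{return} from switching off exploration in Lipschitz problems. It is also known that incorrect state weights can mislead an actor \citep{imani,nota}. We obtain sharp rates for the \emph{gradient}, including the cost of a mismatch between the two noises.

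Our proofs use several existing ideas. One is the performance difference identity \citep{kakade}. Another is the total variance argument behind the $H^{3/2}$ rates of \citet{azar}, which we combine with a variance-sensitive Hellinger inequality of the kind used by \citet{wang}. The auxiliary Lemma~\ref{lem:diff} adapts Marchaud's inequality \citep{devore} to the Bellman equation, in the spirit of classical results that derive joint from separate smoothness \citep{journe}. Our replay example is built on the classical fact that bounded pure second derivatives do not bound mixed ones \citep{deleeuw}. Theorem~\ref{thm:info} uses the usual two-point testing argument.

\section{Technical Preliminaries}

Consider a Markov decision process (MDP) with a measurable state space, actions in $\R^p$, a bounded reward $R$, a fixed initial distribution, and discount $\gamma\in(0,1)$. The deterministic actor $\pi_\theta$, $\theta\in\R^d$, has value functions $V^\theta$ and $Q^\theta$ and expected return $J(\theta)$. Its Jacobian $\nabla_\theta\pi_\theta(s)$ is a $d\times p$ matrix. All maps are measurable. A function is \emph{$L$-smooth} if it has an $L$-Lipschitz gradient.

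\begin{assumption}\label{asm}
There are $U,G,B>0$ such that, for all $s$ and $\theta$:
\begin{enumerate}
\item[(i)] $|Q^\theta(s,\cdot)|\le U$, the function $Q^\theta(s,\cdot)$ is $G$-smooth, and $\|\nabla_\theta\pi_\theta(s)\|\le B$;
\item[(ii)] the function $\vartheta\mapsto Q^\theta(s,\pi_\vartheta(s))$ is $GB^2$-smooth.
\end{enumerate}
\end{assumption}

Part (i) is the setting of \eqref{eq:source}. Part (ii) follows from it when the actor is affine in $\theta$. If the Jacobian is $B_2$-Lipschitz in $\theta$, part (ii) holds after $B^2$ is replaced by $B^2+B_2\sqrt{2U/G}$, by \eqref{eq:landau} below. Some such condition is necessary (Section~\ref{sec:stages}). Under Assumption~\ref{asm}, $\nabla J$ exists (Lemma~\ref{lem:diff}).

We write $\bu\sim\cN(0,I_p)$ and $\cN_m\coloneqq\cN(m,\mu^2I_p)$. The Hellinger distance is defined by $\hel(P,P')^2\coloneqq\int(\sqrt{dP}-\sqrt{dP'})^2$. It dominates total variation, and
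\begin{equation}\label{eq:hel}
\hel(\cN_m,\cN_{m'})^2=2\big(1-e^{-\|m-m'\|^2/(8\mu^2)}\big).
\end{equation}
A bounded $L$-smooth function satisfies $\|\nabla f\|\le\|f\|_\infty/t+Lt/2$ for every $t>0$, by a central difference. This gives Landau's inequality
\begin{equation}\label{eq:landau}
\|\nabla f\|\le\sqrt{2L\|f\|_\infty}.
\end{equation}
For Lipschitz $f$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\mu^{-1}\E[f(a+\mu\bu)\bu]=\E[\nabla f(a+\mu\bu)].
\end{equation}
Lastly, let a stochastic policy $\beta$ have return $J_\beta$ and normalized discounted state distribution $\rho$. The performance difference identity \citep{kakade} states that, for every $\theta$,
\begin{equation}\label{eq:pdl}
J(\theta)-J_\beta=H\,\E_{s\sim\rho,\,a\sim\beta(\cdot|s)}\big[V^\theta(s)-Q^\theta(s,a)\big].
\end{equation}

\section{The Bias of Off-Policy Compatible Policy Gradient}\label{sec:main}

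\subsection{Problem Statement}

We study the expected actor update of \citep[Algorithm~1]{cpg} with no fitting error in the critic.

\paragraph{The Critic}
Let $\xi\sim\nu$ be the target noise. We assume that $\nu$ has a finite fourth moment and is invariant under changing the sign of any coordinate. Put $\sigma^2\coloneqq\E\|\xi\|^2/p$. This covers Gaussian noise, clipped Gaussian noise, and no noise. Suppose that the target networks equal the current ones and the Bellman error is zero. Both critics then equal the unique bounded solution of
\[
Q^{\theta,\nu}(s,a)=R(s,a)+\gamma\,\E\big[Q^{\theta,\nu}(s',\pi_\theta(s')+\xi)\,\big|\,s,a\big].
\]

\paragraph{The Replay Buffer}
Let $\rho^{\theta'}_\mu$ be the normalized discounted state distribution of the policy that plays $\pi_{\theta'}(s)+\mu\bu$, with fresh noise at every step. A buffer of \emph{lag at most $\delta$} is any mixture $\rho$ of such distributions with $\|\theta'-\theta\|\le\delta$. Fresh data means $\delta=0$. We keep the discounted weighting used in the analysis of \citep{cpg}.

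The expected update is
\[
\boxed{\;\hat\nabla J(\theta)\coloneqq H\,\E_{s\sim\rho,\bu}\bigg[\nabla_\theta\pi_\theta(s)\,\frac{Q^{\theta,\nu}(s,\pi_\theta(s)+\mu\bu)-Q^{\theta,\nu}(s,\pi_\theta(s))}{\mu}\,\bu\bigg].\;}
\]
Fix $p,\gamma,U,G,B,\mu,\nu$ and $\delta$. The \emph{worst-case bias} $\mathcal E$ is the supremum of $\|\hat\nabla J(\theta)-\nabla J(\theta)\|$ over all MDPs and actors satisfying Assumption~\ref{asm}, all $\theta$, and all buffers of lag at most $\delta$.

\subsection{Matching Upper and Lower Bounds}

We measure the \emph{mismatch} between target actions and executed actions by
\[
\tau\coloneqq\hel(\nu,\cN_0)+\min\{1,B\delta/\mu\}.
\]
The bias has three parts, due to exploration, target noise and replay:
\begin{gather*}
T_1\coloneqq BG\mu\sqrt p\,H^{3/2},\qquad
T_2\coloneqq\frac{BG\sigma^2p}{\mu}\big(H^{3/2}+\tau H^2\big),\\
T_3\coloneqq GB^2H^2\delta\,\log_2\!\Big(2+\frac{\sqrt{U/G}}{BH\delta}\Big),
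\end{gather*}
with $T_3=0$ when $\delta=0$. The next theorem is our main result. Its lower bound is proved in Section~\ref{sec:hard} and its upper bound in Appendix~\ref{app}.

\begin{theorem}[\textbf{Worst-Case Bias}]\label{thm:main}
For all values of the parameters,
\[
\mathcal E\le55\,T_1+7\,T_2+2000\,T_3.
\]
Conversely, suppose that $p\ge2$, $\gamma\ge1/2$, and
\begin{equation}\label{eq:range}
U/G\ge\max\big\{\mu^2pH,\ \E\|\xi\|^4/(\sigma^2p),\ B^2H^2\delta^2\big\},
\end{equation}
where the middle entry is omitted if $\sigma=0$. Then
\[
\mathcal E\ge10^{-4}\,(T_1+T_2+T_3),
\]
even if the actor is required to be linear with two parameters.
\end{theorem}

Condition \eqref{eq:range} asks that the noise and the lag be small relative to the range of the $Q$-function. The constants are not optimized. Table~\ref{tab} lists the main cases. The published setting takes $\mu=0.1$ and Gaussian target noise of scale $2\mu$, clipped at $5\mu$. There $\mu\le\sigma\le2\mu$. The event $\{|\xi_1|\le\mu\}$ has probability below $0.39$ under $\nu$ and above $0.68$ under $\cN_0$, so $\tau\ge0.29$.

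\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
States & Target noise & Worst-case bias, divided by $BG\mu$\\
\midrule
noise-free & none & $\le\sqrt p\,H$ \citep{zdpg,cpg}\\
exploratory & none & $\Theta(\sqrt p\,H^{3/2})$\\
exploratory & same law as the exploration noise & $\Theta(pH^{3/2})$\\
exploratory & scale $2\mu$, clipped at $5\mu$ & $\Theta(pH^2)$\\
\bottomrule
\end{tabular}
\caption{Bias with an exact critic and fresh data, under the conditions of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

The advantage of matched noise is confined to a narrow window. For $\nu=\cN(0,\sigma^2I_p)$,
\[
\hel(\nu,\cN_0)^2=2\big(1-\cosh(\log(\sigma/\mu))^{-p/2}\big)\asymp\min\{1,\,p\log^2(\sigma/\mu)\}.
\]
For fresh data and $\sigma$ comparable to $\mu$, the order $pH^{3/2}$ therefore holds exactly when $|\sigma/\mu-1|=O(1/\sqrt{pH})$. Replay also creates mismatch: a lag of $\mu/B$ already gives $\tau\ge1$.

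When $\nu=\cN_0$ and $\delta=0$, the update is the likelihood-ratio policy gradient of the Gaussian policy. The third row of Table~\ref{tab} is thus the sharp rate, under Assumption~\ref{asm}, for the zero-noise limit studied by \citet{dpg}.

The bound depends on the use of critic values. No such bound holds for critic gradients.

\begin{proposition}[\textbf{First-Order Update}]\label{prop:td3}
Assume the conditions of the lower bound in Theorem~\ref{thm:main}, with $\sigma>0$ and $\delta=0$. There are instances satisfying Assumption~\ref{asm}, with the same $U,G,B$, in which $J\equiv0$, the critic $Q^{0,\nu}$ is infinitely differentiable in the action, and the TD3 update
\[
H\,\E_{s\sim\rho}\big[\nabla_\theta\pi_\theta(s)\nabla_aQ^{\theta,\nu}(s,\pi_\theta(s))\big]
\]
has arbitrarily large norm at $\theta=0$.
\end{proposition}

\subsection{Learning from Exploratory Episodes}

One might hope to recover \eqref{eq:source} with a better critic or a different estimator. The next result limits every such attempt. An estimator may be randomized and may know the dynamics and the actor. It learns the rewards from $N$ complete episodes, each started from the initial distribution, and it outputs an estimate of $\nabla J(0)$.

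\begin{theorem}[\textbf{Lower Bound for All Estimators}]\label{thm:info}
Let $\gamma\ge1/2$, $U\ge G\mu^2p^2H$, and $1\le N\le e^{pH/14}/8$. In each setting below, every estimator has the stated error with probability at least $3/8$ on some instance that satisfies Assumption~\ref{asm} and has a linear actor.
\begin{enumerate}
\item[(i)] If the actions are $\pi_0(s)+\mu\bu$, the error is at least $\dfrac{BG\mu\,pH^{3/2}}{1500\sqrt{\log(16N)}}$.
\item[(ii)] If the estimator chooses the mean of every action adaptively, and fresh noise $\mu\bu$ is then added, the error is at least $BG\mu\sqrt p\,H^{3/2}/182$.
\end{enumerate}
\end{theorem}

The matched update can be estimated without bias from the episodes in (i), using Monte Carlo returns. Its worst-case bias is within $O(\sqrt{\log(16N)})$ of this lower bound. The smaller rate in the second row of Table~\ref{tab} presumes an exact critic for the deterministic policy. By (i), these episodes cannot deliver that rate when $\log(16N)$ is much smaller than $p$.

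\section{Hard Instances}\label{sec:hard}

Throughout this section $\gamma\ge1/2$ and $\theta\in\R^2$, and $e_i$ is the $i$-th coordinate vector of $\R^p$. We prove that
\[
\mathcal E\ge\max\{T_1/728,\ T_2/6400,\ T_3/1536\}.
\]
The denominators sum to less than $10^4$, so this gives the lower bound of Theorem~\ref{thm:main}.

\subsection{Target Noise}

We build a problem in which only noise is rewarded. The actor earns nothing, but the critic predicts a payoff proportional to a state variable $z\in[-1,1]$. Under the target noise $z$ is a martingale, so the critic regards every increase of $z$ as permanent. Under the executed noise, the dynamics pull $z$ back toward zero. The same spurious gain is then offered repeatedly. We may assume $\sigma>0$.

\paragraph{A Test Between the Two Noises}
Let $m_*=B\delta e_2$. By the symmetry of $\nu$, the triangle inequality and \eqref{eq:hel},
\[
2\hel(\nu,\cN_{m_*})\ge\hel(\cN_{m_*},\cN_{-m_*})\ge\tfrac23\min\{1,B\delta/\mu\}.
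\]
Hence some $m\in\{0,m_*\}$ satisfies $\hel(\nu,\cN_m)\ge\tau/4$. Fix it and define
\[
\zeta\coloneqq\frac{d(\nu-\cN_m)}{d(\nu+\cN_m)},\qquad
\kappa\coloneqq\E_\nu\zeta-\E_{\cN_m}\zeta=\int\zeta^2\,d(\nu+\cN_m).
\]
Both laws are invariant under $a_1\mapsto-a_1$, so we can take $\zeta$ even in $a_1$, with $|\zeta|\le1$. Since $(x-y)^2/(x+y)\ge(\sqrt x-\sqrt y)^2$, we have $\tau^2/16\le\kappa\le2$. Set
\[
k(z,a)\coloneqq\alpha\sin(a_1/\mu)+\frac z{24}\big(\zeta(a)-\E_\nu\zeta\big),\qquad
\alpha\coloneqq\frac{H^{-1/2}+\sqrt\kappa}{20}.
\]
For $|z|\le1$ we have $|k|\le1/4$ and $\E_\nu k(z,\xi)=0$.

\paragraph{The MDP}
Let $L=\E\|\xi\|^4/(2\sigma^2p)$ and $\phi(a)=L(1-e^{-\|a\|^2/(2L)})$. This function is $1$-smooth and vanishes at $0$. Since $\phi(a)\ge\|a\|^2/2-\|a\|^4/(8L)$, it satisfies $\E\phi(\xi)\ge\sigma^2p/4$.

The states are $(\mathrm{walk},z)$ and $(\mathrm{pay},z)$ with $z\in[-1,1]$, and the initial state is $(\mathrm{walk},0)$.
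\begin{itemize}
\item At $(\mathrm{walk},z)$, the reward is zero and the actor plays $B(\theta_1e_1+\theta_2e_2)$. An action $a$ produces $z'=z+(1-z^2)k(z,a)\in[-1,1]$. The next state is $(\mathrm{walk},z')$ with probability $\gamma$, and $(\mathrm{pay},z')$ otherwise.
\item The state $(\mathrm{pay},z)$ is absorbing. Its reward is $Gz\phi(a)$, and the actor plays $0$ there.
\end{itemize}
For every $\theta$ we have $V^\theta\equiv0$, so $Q^\theta=R$ and $\nabla J\equiv0$. Assumption~\ref{asm} holds because $GL\le U$ by \eqref{eq:range}. Take $\theta=0$. Fill the buffer using the parameter $\theta'\in\{0,(0,\delta)\}$ whose actions at walk states have law $\cN_m$.

\paragraph{The Critic and the Update}
Put $M_0=HG\,\E\phi(\xi)$ and $M_1=\gamma M_0/(1+\gamma)$. Then $M_1\ge HG\sigma^2p/12$ and $M_1=\gamma(\gamma M_1+(1-\gamma)M_0)$. Since $\E_\nu z'=z$, substitution in the Bellman equation gives
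\begin{equation}\label{eq:critic}
Q^{0,\nu}((\mathrm{pay},z),a)=Gz\phi(a)+\gamma M_0z,\qquad Q^{0,\nu}((\mathrm{walk},z),a)=M_1z'.
\end{equation}
Let $z_t$ be the walk started at $0$, driven by independent actions from $\cN_m$, and never stopped. The MDP is still walking at time $t$ with probability $\gamma^t$, independently of $z_t$. We have $\E[\sin(u_1)u_1]=e^{-1/2}$, and $\zeta$ is even in $a_1$. The first coordinate of the update is therefore
\begin{equation}\label{eq:signal}
\hat\nabla_1J(0)=\frac{BM_1\alpha e^{-1/2}}{\mu}\sum_{t\ge0}\gamma^{2t}\,\E[1-z_t^2].
\end{equation}

\paragraph{The Walk Stays Away from the Endpoints}
Let $\Phi(z)=-\log(1-z^2)$, which is at least $z^2$. We have
\[
1-z'^2=(1-z^2)\big(1-(1+z)k\big)\big(1+(1-z)k\big).
\]
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, it follows that $\Phi(z')-\Phi(z)\le2zk+4k^2$. In particular, $0\le\Phi(z_t)\le t$.

Under $\cN_m$ we have $\E k=-\kappa z/24$. The two summands of $k$ are orthogonal by parity, and $\E_{\cN_m}(\zeta-\E_\nu\zeta)^2\le\kappa+\kappa^2\le3\kappa$. Using $4\alpha^2\le(1/H+\kappa)/50$, we get
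\[
\E[\Phi(z_{t+1})-\Phi(z_t)\mid z_t]\le-\frac{\kappa z_t^2}{12}+4\alpha^2+\frac\kappa{48}
\le-\frac{\kappa z_t^2}{12}+\frac1H+\frac\kappa{24}.
\]
Apply the average $\langle X\rangle=(1-\gamma^2)\sum_t\gamma^{2t}\E X_t$ to this inequality. Because $\Phi(z_0)=0$, the left side becomes $(\gamma^{-2}-1)\langle\Phi(z)\rangle$, which is at least $(2/H)\langle z^2\rangle$. Thus
\[
\Big(\frac2H+\frac\kappa{12}\Big)\langle z^2\rangle\le\frac1H+\frac\kappa{24},
\]
that is, $\langle z^2\rangle\le1/2$. The sum in \eqref{eq:signal} is then at least $H/4$, and
\[
\mathcal E\ge\hat\nabla_1J(0)\ge\frac{BG\sigma^2p}{1600\,\mu}\big(H^{3/2}+\sqrt\kappa\,H^2\big)\ge\frac{T_2}{6400}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:td3}]
Use the same MDP with $k(z,a)=\frac14\sin(\omega a_1)$ and $\omega>0$. The functions $Q^\theta$ do not change, and \eqref{eq:critic} still holds. At a walk state, $\partial_{a_1}Q^{0,\nu}(s,0)=M_1(1-z^2)\omega/4\ge0$. The initial state alone contributes $BM_1\omega/4$ to the first coordinate of the update. Let $\omega\to\infty$.
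\end{proof}

\subsection{Exploration and Replay}\label{sec:stages}

\paragraph{Two-Stage Problems}
Let $n=\lfloor H/2\rfloor$, so that $H/4\le n\le H/2$ and $\gamma^{2n}\ge1/4$. Put
\[
\ell^2=np\mu^2/4,\qquad A=G\ell^2/8,\qquad\chi(x)=\max\{1-x,0\}^2.
\]
An episode has two stages of $n$ steps each. Stage $i$ has a counter $x_i$, which starts at zero, and is of one of two kinds.
\begin{itemize}
\item In a \emph{steering} stage, the actor plays $B\theta_ie_1$, and an action $a$ adds $a_1$ to $x_i$.
\item In a \emph{sensing} stage, the actor plays $0$, and an action $a$ adds $\|a\|^2/\ell^2$ to $x_i\ge0$.
\end{itemize}
The state records the time and the counters of the stages that have begun. The only reward is $F(x_1,x_2)$, paid at time $2n$, after which the process is absorbed. (If a compact state space is wanted, store each counter through $\tanh$ and make the added endpoints absorbing with zero reward.)

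At time $t\le2n$, the value $Q^\theta(s,a)$ is $\gamma^{2n-t}$ times $F$ evaluated at the final counters. We use two facts about a sensing stage. First, for every $x\ge0$,
\begin{equation}\label{eq:gate}
a\mapsto A\chi(x+\|a\|^2/\ell^2)\quad\text{is $G$-smooth.}
\end{equation}
Indeed, this function is $C^1$. Where it is positive, its Hessian is $A[8aa^\top/\ell^4-4(1-x-\|a\|^2/\ell^2)I/\ell^2]$, which has norm at most $8A/\ell^2=G$.

Second, for every mean $m$ we have $\E\exp(-\frac32\|m+\mu\bu\|^2/\mu^2)\le2^{-p}$. By Markov's inequality, the final counter of a sensing stage run with exploration noise satisfies
\begin{equation}\label{eq:tail}
\Pr(x_i<1)\le e^{3np/8}\,2^{-np}\le e^{-0.3np}.
\end{equation}
This holds even when the means are chosen adaptively.

\paragraph{Exploration}
Let stage 1 be sensing and stage 2 steering, with
\begin{equation}\label{eq:F1}
F(x_1,x_2)=A\chi(x_1)\sin\big(\sqrt{G/A}\,x_2\big).
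\end{equation}
This is $G$-smooth in $x_2$, and $A\le U$. Together with \eqref{eq:gate}, this verifies Assumption~\ref{asm}. Take $\theta=\theta'=0$. Then
\begin{equation}\label{eq:grad1}
\partial_2J(0)=\gamma^{2n}nB\sqrt{GA}=\gamma^{2n}BG\mu\sqrt{p/32}\;n^{3/2}\ge T_1/182.
\end{equation}
At a steering state at time $t$, the critic $Q^{0,\nu}(s,\cdot)$ is Lipschitz with constant $\gamma^{2n-t}\sqrt{GA}\,\chi(x_1)$, for every $\nu$. By \eqref{eq:stein} and \eqref{eq:tail},
\[
|\hat\nabla_2J(0)|\le\E[\chi(x_1)]\,\partial_2J(0)\le\tfrac34\,\partial_2J(0).
\]
Hence $\mathcal E\ge T_1/728$.

The same example shows that Assumption~\ref{asm}(ii) cannot be dropped. Replace $A$ by $U$ in \eqref{eq:F1}, and let the actor play $\eta\sin(B\theta_2/\eta)e_1$ in stage 2. In stage 1, $Q^\theta(s,\cdot)$ is then $8n\eta\sqrt{GU}/\ell^2$-smooth, so part (i) holds for small $\eta>0$. The computation above gives a bias of at least $BH\sqrt{GU}/64$, however small $\mu$ is.

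\paragraph{Replay}
Assume $\delta>0$, and let both stages be steering. With $g(x)=x/(1+x^2)$ and $r_j=2^{-j}\sqrt{U/G}$, put
\[
F(x_1,x_2)=\frac G{12}\sum_{j\ge0}r_j^2\,g(x_1/r_j)\,g(x_2/r_j).
\]
The series and its first derivatives converge uniformly, and $|F|\le U$. We have $|g|\le1/2$ and $|g''(x)|\le6\min\{|x|,1/|x|\}$, so $\sum_j|g''(x/r_j)|\le24$. Every partial sum, and hence $F$, is $G$-smooth in each variable separately. Assumption~\ref{asm} follows.

Take $\theta=(\delta,0)$ and $\theta'=0$. In the buffer, the final value of $x_1$ is symmetric and independent of stage 2. During stage 2 the critic is odd in $x_1$. Hence $\hat\nabla_2J(\theta)=0$.

Now put $x=nB\delta$ and $\varrho=\sqrt{U/G}/(BH\delta)$. By \eqref{eq:range}, $\varrho\ge1$. Since $r_0/x\ge2\varrho$, at least $\lfloor\log_2\varrho\rfloor+2\ge\log_2(2+\varrho)$ indices satisfy $r_j\ge x$. Therefore
\[
\mathcal E\ge\partial_2J(\theta)=\gamma^{2n}nB\,\frac{Gx}{12}\sum_{j\ge0}\frac1{1+x^2/r_j^2}
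\ge\frac{Gn^2B^2\delta}{96}\log_2(2+\varrho)\ge\frac{T_3}{1536}.
\]
This completes the proof of the lower bound in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
In each setting we give a payoff $F$ for which all $N$ episodes have zero reward with probability at least $3/4$. Run the estimator on the problems with payoffs $F$ and $-F$, using the same randomness. On that event its outputs agree, while the true gradients are opposite. On one of the two problems, its error is thus at least $\|\nabla J(0)\|$ with probability at least $3/8$. Note that $Ne^{-0.3np}\le1/8$.

For (ii), use \eqref{eq:F1}. The reward vanishes when $x_1\ge1$, so \eqref{eq:tail} and \eqref{eq:grad1} give the claim.

For (i), let stage 1 be steering and stage 2 sensing. Put
\[
X=\mu\sqrt{2n\log(16N)},\qquad c=A/X,\qquad f(x)=\frac{c^2}G\sin\frac{Gx}c.
\]
Let $\bar f$ be $f$ clipped to $[-A,A]$, and define
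\[
F(x_1,x_2)=f(x_1)-\big(1-\chi(x_2)\big)\bar f(x_1).
\]
Then $|F|\le c^2/G\le U$. From a state of stage 1, every deterministic actor ends with $x_2=0$, and $F(\cdot,0)=f$ is $G$-smooth. In stage 2, smoothness follows from \eqref{eq:gate} and $|\bar f|\le A$. So Assumption~\ref{asm} holds.

If $|x_1|\le X$, then $|f(x_1)|\le cX=A$. If also $x_2\ge1$, the reward is zero. In each episode $x_1\sim\cN(0,n\mu^2)$, so $\Pr(|x_1|>X)\le1/(8N)$. With \eqref{eq:tail}, all rewards vanish with probability at least $3/4$. Finally,
\[
\partial_1J(0)=\gamma^{2n}nBc=\frac{\gamma^{2n}BG\mu\,p\,n^{3/2}}{32\sqrt{2\log(16N)}}\ge\frac{BG\mu\,pH^{3/2}}{1500\sqrt{\log(16N)}}.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

Under Assumption~\ref{asm}, with fresh data and target noise of order $\mu$, the update of oCPG with an exact critic has bias $O(\mu)$ for arbitrary dynamics. The first-order update of TD3 has no such guarantee. The dependence on dimension and horizon in \eqref{eq:source}, however, does not carry over to the algorithm. For the published ratio of the two noises, the worst case is larger by a factor of order $\sqrt p\,H$. Matching the target noise to the exploration noise removes a factor $\sqrt H$. What remains is unavoidable, up to a logarithm, when learning from subexponentially many exploratory episodes of the current actor.

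\paragraph{Future Work}
Our results concern the expected update in the worst case, and they do not predict benchmark returns. They do not cover clipping of actions to a box, undiscounted replay weights, or actors that are nonsmooth in their parameters. The logarithmic gap between Theorem~\ref{thm:info}(i) and the matched rate also remains open.

\appendix
\section{Supporting Details for Section~\ref{sec:main}}\label{app}

Assumption~\ref{asm} is in force throughout. Write $\Lambda=GB^2$ and $q_s(\vartheta,\theta)=Q^\theta(s,\pi_\vartheta(s))$, and let $\nabla_1$ denote the gradient in $\vartheta$. Thus $q_s$ is $\Lambda$-smooth in its first argument, and $V^\theta(s)=q_s(\theta,\theta)$.

\subsection{Finite Differences in the Parameter}

The noisy and noise-free state distributions need not be close in any useful sense. We will compare returns and then take differences in $\theta$, which requires the following estimates. For $h\in\R^d$, let $Sf(\theta)=f(\theta+h)$ and $\Delta_h=S-1$. These operators act on the second argument of $q_s$.

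\begin{lemma}\label{lem:diff}
The return $J$ is continuously differentiable. For all $s,\vartheta,\theta$ and $h$,
\begin{align}
\|\Delta_h^2\nabla_1q_s(\vartheta,\theta)\|&\le400\Lambda H\|h\|,\label{eq:mixed}\\
|J(\theta+h)-J(\theta-h)-2\langle\nabla J(\theta),h\rangle|&\le2500\Lambda H^2\|h\|^2.\label{eq:central}
\end{align}
\end{lemma}

\begin{proof}
From $\Delta_{2h}=(S+1)\Delta_h$ we obtain
\begin{equation}\label{eq:double}
\begin{gathered}
\Delta_{2h}=2\Delta_h+\Delta_h^2,\qquad
\Delta_{2h}^2=4\Delta_h^2+(S+3)\Delta_h^3,\\
\Delta_{2h}^3=8\Delta_h^3+(S^2+4S+7)\Delta_h^4.
\end{gathered}
\end{equation}
Let $\omega_j(h)=\sup_{s,\theta}|\Delta_h^jV^\theta(s)|$. The Bellman equation gives $|\Delta_h^jq_s|\le\gamma\omega_j(h)$ for $j\ge1$. The function $\Delta_h^3q_s$ is $8\Lambda$-smooth in $\vartheta$, so \eqref{eq:landau} gives
\begin{equation}\label{eq:third}
\|\Delta_h^3\nabla_1q_s\|\le4\sqrt{\Lambda\omega_3(h)}.
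\end{equation}

Let $(c_{-2},\dots,c_2)=(1,-4,6,-4,1)$. Taylor expansion in the first argument gives
\[
\sum_ic_iq_s(\theta+ih,\theta+ih)=\sum_ic_iq_s(\theta,\theta+ih)+\Big\langle h,\sum_iic_i\nabla_1q_s(\theta,\theta+ih)\Big\rangle+r,
\]
where $|r|\le8\Lambda\|h\|^2$. Here $\sum_ic_iS^i=S^{-2}\Delta_h^4$ and $\sum_iic_iS^i=2S^{-2}(S+1)\Delta_h^3$. With \eqref{eq:third}, this yields
\[
\omega_4(h)\le\gamma\omega_4(h)+16\|h\|\sqrt{\Lambda\omega_3(h)}+8\Lambda\|h\|^2.
\]
Fix $\eta>0$ and let $Z=\sup_{\|h\|\ge\eta}\omega_3(h)/\|h\|^2$. This is finite because the values are bounded. By \eqref{eq:double}, $8\omega_3(h)\le\omega_3(2h)+12\omega_4(h)$. Hence
\[
8Z\le4Z+12H\big(16\sqrt{\Lambda Z}+8\Lambda\big),
\]
which forces $Z\le2500\Lambda H^2$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:omega}
\omega_3(h)\le2500\Lambda H^2\|h\|^2\quad\text{for all }h.
\end{equation}

Now \eqref{eq:third} gives $\|\Delta_h^3\nabla_1q_s\|\le200\Lambda H\|h\|$. Let $Y$ be the supremum of $\|\Delta_h^2\nabla_1q_s(\vartheta,\theta)\|/\|h\|$ over $s,\vartheta,\theta$ and $\|h\|\ge\eta$. It is finite because $\|\nabla_1q_s\|\le\sqrt{2\Lambda U}$. By \eqref{eq:double}, $4Y\le2Y+800\Lambda H$, which proves \eqref{eq:mixed}.

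The numbers $L_j=\limsup_{h\to0}\omega_j(h)$ are finite, and $L_3=0$. By \eqref{eq:double}, $4L_2\le L_2$ and $2L_1\le L_1+L_2$. So $L_1=0$, and $J$ is uniformly continuous. For a unit vector $e$ and $h=te$, put $D_t=(S-S^{-1})J/(2t)$. Then
\[
D_{2t}-D_t=\frac1{4t}S^{-2}(S+1)\Delta_h^3J,
\]
so \eqref{eq:omega} gives $\|D_{2t}-D_t\|_\infty\le1250\Lambda H^2t$. The functions $D_{t/2^j}$ therefore converge uniformly to a continuous limit within $1250\Lambda H^2t$ of $D_t$. Each $D_t$ is the derivative along $e$ of the average $\frac1{2t}\int_{-t}^tJ(\theta+xe)\,dx$, and these averages converge uniformly to $J$ as $t\to0$. The limit is thus the derivative of $J$ along $e$. This proves that $J$ is $C^1$ and gives \eqref{eq:central}.
\end{proof}

\subsection{The Effect of the State Distribution}

In the next two lemmas, $\rho=\rho_\mu^{\theta'}$ with $\|\theta'-\theta\|\le\delta$.

\begin{lemma}\label{lem:state}
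$\|H\,\E_\rho\nabla_1q_s(\theta,\theta)-\nabla J(\theta)\|\le54\,T_1+2000\,T_3$.
\end{lemma}

\begin{proof}
Put $K(y)=H\,\E_\rho\nabla_1q_s(\theta',y)$ and $\epsilon_0=HG\mu^2p/2$. Let $\beta$ be the policy $\pi_{\theta'}+\mu\bu$. Smoothness in the action gives
\[
|\E_{\bu}Q^y(s,\pi_{\theta'}(s)+\mu\bu)-q_s(\theta',y)|\le G\mu^2p/2.
\]
Insert this in \eqref{eq:pdl}, and expand $q_s(y,y)-q_s(\theta',y)$ in the first argument. For every $y\in\R^d$,
\begin{equation}\label{eq:model}
|J(y)-J_\beta-\langle y-\theta',K(y)\rangle|\le\epsilon_0+\tfrac12\Lambda H\|y-\theta'\|^2.
\end{equation}
Let $h=te$, where $e$ is a unit vector and $t>\delta$. Subtract the instances of \eqref{eq:model} at $y=\theta\pm h$ and divide by $2t$:
\[
\Big|\frac{J(\theta+h)-J(\theta-h)}{2t}-\Big\langle e,\frac{K(\theta+h)+K(\theta-h)}2\Big\rangle\Big|
\le\frac{\epsilon_0}t+\Lambda Ht+\delta\,\Omega(h),
\]
where $\Omega(h)=\sup_y\|\Delta_hK(y)\|/\|h\|$. By \eqref{eq:central}, the difference quotient is within $1250\Lambda H^2t$ of $\langle e,\nabla J(\theta)\rangle$. By \eqref{eq:mixed}, the average of $K(\theta\pm h)$ is within $200\Lambda H^2t$ of $K(\theta)$. Also, $K(\theta)$ is within $\Lambda H\delta$ of $H\,\E_\rho\nabla_1q_s(\theta,\theta)$. Hence
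\begin{equation}\label{eq:almost}
|\langle e,\nabla J(\theta)-H\,\E_\rho\nabla_1q_s(\theta,\theta)\rangle|
\le\frac{\epsilon_0}t+1451\Lambda H^2t+\Lambda H\delta+\delta\,\Omega(h).
\end{equation}

If $\delta>0$, we must bound $\Omega(h)$. By \eqref{eq:double} and \eqref{eq:mixed}, $\Omega(h)\le\Omega(2h)+200\Lambda H^2$. Iterate this $j$ times, where $j=\lceil\log_2(2+\sqrt{U/\Lambda}/(H\delta))\rceil$. Since $\|K\|\le H\sqrt{2\Lambda U}$, we have $\Omega(2^jh)\le3\Lambda H^2$. So $\Omega(h)\le203j\Lambda H^2$, and $\delta\,\Omega(h)\le406\,T_3$.

Finally, take $t=\delta+\sqrt{\epsilon_0/(1451\Lambda H^2)}$. The right side of \eqref{eq:almost} is then at most $\sqrt{2902}\,T_1+1858\,T_3$, for every $e$.
\end{proof}

\subsection{The Effect of the Target Noise}

\begin{lemma}\label{lem:target}
Let $w=Q^{\theta,\nu}-Q^\theta$. Then
\[
\frac{BH}\mu\,\E_{s\sim\rho}\big\|\E_{\bu}[w(s,\pi_\theta(s)+\mu\bu)\bu]\big\|\le7\,T_2.
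\]
\end{lemma}

\begin{proof}
Put $M=HG\sigma^2p/2$ and $W(s)=\E_\xi Q^{\theta,\nu}(s,\pi_\theta(s)+\xi)-V^\theta(s)$. The two Bellman equations give
\[
w(s,a)=\gamma\,\E[W(s')\mid s,a],\qquad W(s)=b(s)+\E_\xi w(s,\pi_\theta(s)+\xi),
\]
where $b(s)=\E_\xi Q^\theta(s,\pi_\theta(s)+\xi)-V^\theta(s)$. Since $\E\xi=0$, smoothness gives $|b|\le M/H$. It follows that $|W|\le M$ and $|w|\le M$.

At state $s$, the executed action minus $\pi_\theta(s)$ has law $P_s=\cN_{m(s)}$, where $\|m(s)\|\le B\delta$. By \eqref{eq:hel}, both $\hel(P_s,\cN_0)$ and $\hel(P_s,\nu)$ are at most $\bar\tau\coloneqq2\tau$. Let $\bar w(s)$ and $v(s)^2$ be the mean and variance of $w(s,\pi_\theta(s)+\cdot)$ under $P_s$. Put $f_s=w(s,\pi_\theta(s)+\cdot)-\bar w(s)$, so that $|f_s|\le2M$.

Apply the identity $x-y=2\sqrt y(\sqrt x-\sqrt y)+(\sqrt x-\sqrt y)^2$ to the densities of $\nu$ and $P_s$ with respect to $\nu+P_s$. Cauchy--Schwarz gives $|\E_\nu f_s|\le2\bar\tau v(s)+2M\bar\tau^2$. Since $W-\bar w=b+\E_\nu f_s$,
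\begin{equation}\label{eq:squares}
W(s)^2-\bar w(s)^2\le2M\big(M/H+2\bar\tau v(s)+2M\bar\tau^2\big).
\end{equation}
Let $\rho'$ be the law of the next state when $s\sim\rho$ and the executed action is played. The definition of the discounted distribution gives $\gamma\rho'\le\rho$. By Jensen's inequality,
\[
\E_\rho[\bar w^2+v^2]\le\gamma^2\,\E_{\rho'}W^2\le\E_\rho W^2.
\]
Combining this with \eqref{eq:squares}, the number $\bar v=(\E_\rho v^2)^{1/2}$ satisfies
\[
\bar v^2\le2M^2/H+4M\bar\tau\,\bar v+4M^2\bar\tau^2.
\]
Hence $\bar v\le M(\sqrt{2/H}+5\bar\tau)$.

The coordinates of $\bu$ are orthonormal and have mean zero. Bessel's inequality, followed by the triangle inequality for square roots of densities, gives
\[
\|\E_{\bu}[w(s,\pi_\theta(s)+\mu\bu)\bu]\|\le\|f_s\|_{L^2(\cN_0)}\le v(s)+2M\bar\tau.
\]
The mean of the right side under $\rho$ is at most $M(\sqrt{2/H}+14\tau)$. Multiplying by $BH/\mu$ proves the lemma.
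\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

The update is linear in $\rho$, so it suffices to treat $\rho=\rho_\mu^{\theta'}$. The baseline term $Q^{\theta,\nu}(s,\pi_\theta(s))\bu$ has mean zero. Write $Q^{\theta,\nu}=Q^\theta+w$. By Lemma~\ref{lem:target}, the contribution of $w$ to $\hat\nabla J(\theta)$ has norm at most $7\,T_2$. By \eqref{eq:stein} and smoothness, the contribution of $Q^\theta$ is within $BG\mu\sqrt p\,H\le T_1$ of $H\,\E_\rho\nabla_1q_s(\theta,\theta)$. By Lemma~\ref{lem:state}, this last vector is within $54\,T_1+2000\,T_3$ of $\nabla J(\theta)$. Adding the three errors completes the proof. \qed

\end{document}
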